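\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\allowdisplaybreaks

\title{A note on the exact $L^1$-rate of the Empiric Minimizer for unbounded functions with fast growth}
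\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V(x)=\E[v(x,Z)]$, where $Z\in\R^q$ and the Lipschitz constant of $v(x,\cdot)$ may grow exponentially. We determine, up to constant factors, the worst-case $L^1$-error of the empirical minimum based on $n$ samples, when $x\mapsto v(x,Z)$ has modulus of continuity $\log^{-\gamma}(1/\delta)$ in mean. The exponent of the rate is $\min\{\frac12,\max\{\frac1q,\frac{1+\gamma}{q+1}\}\}$, and the rate is $n^{-1/2}$ if and only if $q=1$ or $\gamma>(q-1)/2$. The case $\gamma=0$ imposes no modulus and gives the sharp form of a theorem of Bras. We also find the minimax exponent over all estimators: the empirical minimum misses it exactly when $1/q<\gamma<(q-1)/2$.
\end{abstract}

\noindent\textbf{\textit{Keywords--}} Stochastic Optimization, Empiric minimizer, Chaining, Lower bounds

\section{Introduction}

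Many problems in Machine Learning and Monte Carlo simulation ask for the minimum $V^\star$ of an expectation $V(x)=\E[v(x,Z)]$, where $x\in\R^d$, $Z\in\R^q$ and $v\ge0$. Given independent copies $Z_1,\ldots,Z_n$ of $Z$, the usual substitute for $V^\star$ is
$$V_n^\star:=\inf_{x\in\R^d}V_n(x),\qquad V_n(x):=\frac1n\sum_{i=1}^nv(x,Z_i).$$

Bras \cite{bras} considers losses that are merely continuous in $x$, whose Lipschitz constant in $z$ grows exponentially, and whose expectation has a Gaussian tail. His main theorem bounds $\E|V_n^\star-V^\star|$ by $a_nn^{-1/\max(q,2)}$, with an additional logarithm if $q=2$; his argument gives $a_n=e^{C\sqrt{\log n}}$. This leaves two questions. Is the factor $a_n$ necessary? How much regularity in $x$ is needed to remove the dependence on the dimension $q$?

The exponent $1/q$ comes from the Wasserstein convergence of the empirical measure \cite{dudley,fournier}. The rate $n^{-1/2}$ is known when $v(\cdot,Z)$ is Lipschitz or H\"older with a square integrable constant \cite{banholzer,oliveira,kratschmer}, and for Vapnik--Chervonenkis classes with a square integrable envelope \cite{nguyen}. Recent results for unbounded losses use entropy in an exponential Orlicz norm \cite{wu} or sub-Gaussian increments in $x$ \cite{zekhnini}. For larger classes, \cite{birge} shows that empirical minimization can be suboptimal, and \cite{han} gives sharp bounds under $L^p$ bracketing conditions. Our assumptions control the increments in $x$ only in $L^1$, without brackets, and do not require an integrable envelope. For Lipschitz functions, one can pass from an integral norm to the supremum norm by interpolation, as in \cite{chen}. That approach needs a density bounded from below, and here it gives the rate $n^{-1/2}$ only for $\gamma>(q+1)/2$, even on a cube.

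In this note we answer both questions. Suppose that $\E|v(x,Z)-v(y,Z)|\le C\log^{-\gamma}(e+1/|x-y|)$, which is no restriction when $\gamma=0$. For every $q$ and $\gamma$ we find the worst-case error up to constants. For $q\ge3$, its exponent is strictly better than that of \cite{bras} as soon as $\gamma>1/q$. For $q\ge2$, the threshold for the rate $n^{-1/2}$ is $(q-1)/2$. Under the assumptions of \cite{bras}, the factor $a_n$ can be removed if $q=1$, and it is necessary if $q\ge2$.

The decomposition of the space into shells is classical \cite{vdv94,fournier}, and so is chaining. The main new step is to cut each link of the chain at a suitable height. The lower part is controlled by the number of links, and the upper part by a $\chi^2$ estimate that holds for all Lipschitz functions of small mean at once. In dimension two we adapt the Fourier argument of \cite{bobkov}. The lower bounds build on the empty cell argument of \cite{dudley}, the matching theorem of \cite{akt}, and the approximation of a mixture by a random list \cite{hanverdu}.

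Section \ref{sec:main} states the results and Section \ref{sec:app} revisits the two examples of \cite{bras}. Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:minimax} contain the proofs.

\bigskip
\textsc{Notations}

The Euclidean norm is $|\cdot|$, closed balls are $\B(x,t)$, and $[f]_\Lip$ is the Lipschitz constant of $f$. The law of $Z$ is $\mu$, the empirical measure is $\mu_n$, and $\mu f=\int f\,d\mu$. For a class of functions $\G$ and an integer $k\ge1$ we put
$$\Ec(\G):=\E\sup_{g\in\G}|\mu_ng-\mu g|,\qquad S_k:=\{z\in\R^q:\ k-1\le|z|<k\}.$$
The classes to which we apply $\Ec$ are separable for the supremum norm, so the supremum is measurable. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$. Unless stated otherwise, constants depend only on the parameters fixed at the beginning of Section \ref{sec:main}.

\section{Main results}\label{sec:main}

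Fix $d,q\ge1$, $b,c>0$, $r,\gamma\ge0$ and $A,M\ge1$, and let $\Theta:=\B(0,M)\subset\R^d$. Let $\Pc$ be the set of pairs $(\mu,v)$, with $v:\R^d\times\R^q\to\R^+$ continuous, that satisfy the following assumptions.
\begin{enumerate}[label=(\roman*)]
\item For all $t\ge0$, $\Prob(|Z|\ge t)\le A(1+t)^{-r}$.
\item There is a Borel set $\mathcal Q$ with $\kappa:=\mu(\mathcal Q)\ge1/A$ such that $\kappa\,v(x,z)>2(V(0)+1)$ for $x\notin\Theta$ and $z\in\mathcal Q$.
\item For all $x\in\Theta$ and $t\ge0$,
$$v(x,0)\le A,\qquad \E[v(x,Z)\one_{|Z|\ge t}]\le Ae^{-ct^2},\qquad [v(x,\cdot)_{|\B(0,t)}]_\Lip\le Ae^{bt}.$$
\item For all distinct $x,y\in\Theta$, $\ \E|v(x,Z)-v(y,Z)|\le A\log^{-\gamma}(e+1/|x-y|)$.
\end{enumerate}

Assumption (i) is void for $r=0$. For $\gamma=0$, (iv) follows from (iii) after doubling $A$. Assumption (ii) holds for large $M$ and $A$ if $\inf_{z\in\mathcal Q}v(\cdot,z)$ is coercive and $\mu(\mathcal Q)>0$. Thus every pair covered by \cite[Theorem 2.1]{bras} belongs to such a class with $\gamma=0$. (We read the tail condition of that theorem for centered balls, as it is used in its proof.)

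For $n\ge2$ we define
\begin{equation}\label{eq:rate}
R_n:=\sqrt{\frac{\theta\log n}{c}},\qquad \rho_n:=n^{-\theta}\,e^{\beta bR_n}\,R_n^{\nu},
\end{equation}
with the following exponents. In the last line, $\iota=1$ if $\gamma=1/q$ and $\iota=2$ otherwise.
$$\renewcommand{\arraystretch}{1.7}
\begin{array}{ll|c|c|c}
&\text{Case}&\theta&\beta&\nu\\\hline
\text{(I)}&q=1\ \text{ or }\ \gamma>\frac{q-1}2&\frac12&0&0\\
\text{(II)}&q\ge3,\ \ \gamma<\frac1q&\frac1q&1&\frac{(1-r)(q-1)}q\\
\text{(III)}&q=2,\ \ \gamma<\frac12&\frac12&1&\frac{2-r}2\\
\text{(IV)}&q\ge2,\ \ \frac1q\le\gamma\le\frac{q-1}2&\frac{1+\gamma}{q+1}&\frac q{q+1}&\frac{(1-r)(q-1)+\gamma(r-\iota)}{q+1}
\end{array}$$
Let $X_n^\star$ be any random vector that minimizes $V_n$ whenever a minimizer exists.

\begin{theorem}\label{thm:main}
Let $(\mu,v)\in\Pc$. Then $V$ attains its minimum, and for all $n\ge2$:
\begin{enumerate}[label=(\alph*)]
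\item $\E|V_n^\star-V^\star|\le C\rho_n$.
\item If $V(x)-V^\star\ge\lambda\dist(x,\argmin V)^2$ on $\Theta$ for some $\lambda>0$, then
$$\E\big[\dist(X_n^\star,\argmin V)^2\wedge1\big]\le C'\rho_n.$$
The truncation at $1$ can be removed if $\sup_n\E|X_n^\star|^{2+\delta}<\infty$ for some $\delta>0$. The constant $C'$ also depends on $\lambda$ and, in the latter case, on $\delta$ and this moment bound.
\end{enumerate}
\end{theorem}

Every factor in \eqref{eq:rate} is necessary.

\begin{theorem}\label{thm:lower}
Let $M\ge3$ and let $A$ be large enough. Then, for all large $n$,
$$\sup_{(\mu,v)\in\Pc}\E|V_n^\star-V^\star|\asymp\rho_n.$$
In cases (II)--(IV) with $r>0$, there is moreover a single pair in $\Pc$, with $V(x)=1+|x|^2$, such that for infinitely many $n$,
$$\Prob\big(V^\star-V_n^\star\ge\rho_n/C\ \text{ and }\ |X_n^\star|^2\ge\rho_n/C\big)\ge1/2.$$
\end{theorem}

Finally, we compare $V_n^\star$ with arbitrary estimators $T_n$, which may depend on $v$ and on the sample but not on $\mu$.

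\begin{theorem}\label{thm:minimax}
Let $M\ge3$ and let $A$ be large enough. With $\bar\gamma:=\max(\gamma,1/q)$,
$$\inf_{T_n}\sup_{(\mu,v)\in\Pc}\E|T_n-V^\star|=n^{-\theta'+o(1)},\qquad\theta':=\min\Big\{\frac12,\ \frac{\bar\gamma}{1+\bar\gamma-1/q}\Big\}.$$
If $1/q<\gamma<(q-1)/2$, then $\theta'>\theta$, and $\theta'$ is attained by minimizing $V_n$ over a deterministic finite grid. Otherwise $\theta'=\theta$.
\end{theorem}

\begin{remark}
For $\gamma=0$ and $r>2$, the single pair of Theorem \ref{thm:lower} satisfies the assumptions of \cite[Theorem 2.1]{bras}. So a factor $e^{C\sqrt{\log n}}$ cannot be avoided there when $q\ge2$.
\end{remark}

\begin{remark}
The growth condition in Theorem \ref{thm:main}(b) holds when $V$ has a unique minimizer with positive definite Hessian. In that situation, \cite[Theorem 2.1(b)]{bras} asks only for a bounded second moment of $X_n^\star$, which is not sufficient. Take $d=q=1$, $Z$ uniform on $\{0,1\}$ and
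\begin{equation}\label{eq:bernoulli}
v(x,z)=(1+|x|^2)(1-|z|)_+.
\end{equation}
If all $Z_i$ equal $1$, then $V_n\equiv0$ and we may choose $X_n^\star=2^{n/2}$. Otherwise $X_n^\star=0$. Hence $\E|X_n^\star|^2=1$ for all $n$, although $\argmin V=\{0\}$.
\end{remark}

\section{Applications}\label{sec:app}

H\"older continuity in mean, with any exponent, implies (iv) for every $\gamma$. Both examples of \cite{bras} therefore fall in case (I). They are also regular enough for the pathwise theory cited in the introduction, so we include them only as illustrations.

\subsection{Importance sampling for Monte Carlo simulation}

Choosing the Gaussian shift that minimizes the variance for a payoff $\varphi$ leads to the following loss \cite{lemaire}.

\begin{proposition}
Let $Z\sim\mathcal N(0,I_d)$ and $v(x,z)=\varphi^2(z)e^{-\langle x,z\rangle+|x|^2/2}$. Assume that $\varphi\not\equiv0$, and that $|\varphi|$ and the Lipschitz constant of $\varphi$ on $\B(0,t)$ are at most $Ce^{Ct}$. Then $\E|V_n^\star-V^\star|=O(n^{-1/2})$.
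\end{proposition}
\begin{proof}
For (ii), take a ball $\mathcal Q$ on which $\varphi^2$ is bounded away from $0$. For $x\in\Theta$, the function $v$ and its local Lipschitz constants in both variables are at most $Ce^{C|z|}$. Gaussian integration gives (iii) and $\E|v(x,Z)-v(y,Z)|\le C|x-y|$.
\end{proof}

\subsection{Neural Networks}

Let $\psi(x,u)$ be the output of a fully connected network with weights $x$, input $u$ and a Lipschitz activation function.

\begin{proposition}
Let $z=(u,y)$ and $v(x,z)=\frac12|\psi(x,u)-y|^2+\frac\lambda2|x|^2$ with $\lambda>0$. If $\E e^{a|Z|^2}<\infty$ for some $a>0$, then $\E|V_n^\star-V^\star|=O(n^{-1/2})$.
\end{proposition}
\begin{proof}
The penalty gives (ii) with $\mathcal Q=\R^q$. By induction on the layers, for $x\in\Theta$ the output is bounded by $C(1+|u|)$, is $C$-Lipschitz in $u$, and is $C(1+|u|)$-Lipschitz in $x$. Hence $v$ and its local Lipschitz constants are at most $C(1+|z|^2)$, and we conclude as above.
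\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}

\subsection{The empirical measure on Lipschitz functions of small mean}

We use two standard facts.
\begin{itemize}
\item (Kolmogorov--Tikhomirov, \cite[Theorem 2.7.1]{vdvw}.) For all $\delta>0$, the $1$-Lipschitz functions $[0,1]^q\to[-1,1]$ can be covered by at most $\exp(C\delta^{-q})$ balls of radius $\delta$ in the supremum norm.
\item (Bernstein's maximal inequality, \cite[Lemma 19.33]{vdv}.) For a finite class $\G$,
\begin{equation}\label{eq:bernstein}
\Ec(\G)\lesssim\max_{g\in\G}\sqrt{\frac{\mu(g^2)\log(1+|\G|)}n}+\max_{g\in\G}\frac{\|g\|_\infty\log(1+|\G|)}n.
\end{equation}
\end{itemize}

In this subsection, $S$ is a Borel set covered by at most $D\ge1$ unit cubes, and $p>0$ satisfies $\mu(S)\le p$. Let $\Lc(L)$ be the class of functions that vanish outside $S$ and whose restriction to $S$ is $L$-Lipschitz and bounded by $L$. Extending these restrictions to Lipschitz functions on the cubes and applying the first fact, we get for every $m\ge1$:
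\begin{equation}\label{eq:entropy}
\Lc(L)\text{ splits into at most }e^m\text{ sets of }\|\cdot\|_\infty\text{-diameter}\lesssim L(D/m)^{1/q}.
\end{equation}
We put
$$u_m:=\frac{LD^{1/q}m^{1-1/q}}n,\qquad U:=u_{np}=LD^{1/q}p^{1-1/q}n^{-1/q}.$$

\begin{lemma}\label{lem:peaks}
Let $q\ge2$, and let $\G\subset\Lc(L)$ satisfy $\mu|g|\le\varepsilon$ for all $g\in\G$. Then for every $t>0$,
$$\E\sup_{g\in\G}\mu_n(|g|-t)_+\lesssim\varepsilon+\sqrt{\varepsilon DL^qt^{1-q}/n}.$$
\end{lemma}
\begin{proof}
For $0<s\le L$, partition $S$ into at most $CD(L/s)^q$ cells of diameter at most $s/(2L)$. Summing over the cells $I$ of positive mass, let
$$\chi_s^2:=\sum_I\frac{(\mu_n(I)-\mu(I))^2}{\mu(I)},\qquad\text{so that}\qquad\E\chi_s^2\lesssim\frac{D(L/s)^q}n.$$
Almost surely, the other cells contain no sample point. Given $g\in\G$, let $B$ be the union of the cells that meet $\{|g|>s\}$. Then $|g|>s/2$ on $B$, so $\mu(B)\le2\varepsilon/s$. By the Cauchy--Schwarz inequality,
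$$\mu_n(|g|>s)\le\mu(B)+\sqrt{\mu(B)}\,\chi_s\le\mu(|g|>s/2)+\sqrt{2\varepsilon/s}\,\chi_s.$$
Let $s$ run over the numbers $2^jt\le L$, $j\ge0$. We have $(|g|-t)_+\le\sum_ss\one_{|g|>s}$ and $\sum_ss\one_{|g|>s/2}\le4|g|$. Therefore
$$\mu_n(|g|-t)_+\le4\varepsilon+\sum_s\sqrt{2\varepsilon s}\,\chi_s.$$
The right-hand side does not depend on $g$. We take expectations and sum the geometric series $\sum_ss^{(1-q)/2}$.
\end{proof}

\begin{lemma}\label{lem:links}
Let $\G\subset\Lc(L)$ satisfy $\mu|g|\lesssim\varepsilon$ for all $g\in\G$. If $q\ge2$, then
\begin{equation}\label{eq:rest}
\Ec(\G)\lesssim\varepsilon+(\varepsilon U^q)^{1/(q+1)}.
\end{equation}
Suppose that, for some $m\ge1$, we have $|\G|\le e^{3m}$ and $\|g\|_\infty\lesssim L(D/m)^{1/q}$ on $\G$. Then
\begin{align}
\Ec(\G)&\lesssim\sqrt{\varepsilon u_m}+u_m&&(q\ge1),\label{eq:link1}\\
\Ec(\G)&\lesssim\sqrt{\varepsilon u_m}+\Big(\frac{\varepsilon u_m^q}{\log^{q-1}(e+u_m/\varepsilon)}\Big)^{1/(q+1)}&&(q\ge2).\label{eq:link2}
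\end{align}
\end{lemma}
\begin{proof}
The bound \eqref{eq:link1} follows from \eqref{eq:bernstein} and $\mu(g^2)\le\|g\|_\infty\mu|g|$. Let now $q\ge2$ and $a:=\varepsilon DL^q/n$. By Lemma \ref{lem:peaks}, for all $t>0$,
\begin{equation}\label{eq:cut}
\Ec(\G)\lesssim\varepsilon+\E\sup_{g\in\G}\mu_n(|g|\wedge t)+\sqrt{at^{1-q}}.
\end{equation}
For $w>0$, the choice $t=(a/w^2)^{1/(q+1)}$ gives
\begin{equation}\label{eq:opt}
wt+\sqrt{at^{1-q}}=2(aw^{q-1})^{1/(q+1)}.
\end{equation}
The middle term of \eqref{eq:cut} is at most $pt$, so $w=p$ yields \eqref{eq:rest}.

If $\varepsilon\ge u_m$, then \eqref{eq:link2} follows from \eqref{eq:link1}. Assume $\varepsilon<u_m$ and put $\ell:=\frac12\log(e+u_m/\varepsilon)\ge\frac12$. By convexity,
$$\E\exp\big(\ell(|g(Z)|\wedge t)/t\big)\le\exp(Ce^\ell\varepsilon/t).$$
By independence and Jensen's inequality, bounding the maximum of the exponentials by their sum,
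$$\E\max_{g\in\G}\mu_n(|g|\wedge t)\le\frac t{n\ell}\Big(3m+\frac{Cne^\ell\varepsilon}t\Big)\lesssim\frac{mt}{n\ell}+\sqrt{\varepsilon u_m}.$$
We insert this in \eqref{eq:cut} and use \eqref{eq:opt} with $w=m/(n\ell)$, for which $aw^{q-1}=\varepsilon u_m^q\ell^{1-q}$.
\end{proof}

Let $\F\subset\Lc(L/2)$. We call a sequence $\varepsilon_m=\varepsilon_1m^{-\alpha}$, with $\alpha\ge0$ fixed, \emph{admissible} for $\F$ if $\mu|f|\lesssim\varepsilon_1$ on $\F$ and, for every $m\ge1$, $\F$ splits into at most $e^m$ sets of $L^1(\mu)$-diameter $\lesssim\varepsilon_m$. From now on, sums over $m$ run over $1,2,4,\ldots$

\begin{lemma}\label{lem:chain}
Let $(\varepsilon_m)$ be admissible for $\F$ and let $N$ be a power of $2$. Let $\Phi_m$ be the right-hand side of \eqref{eq:link1}, or of \eqref{eq:link2} if $q\ge2$, at $\varepsilon=\varepsilon_m$. Then
$$\Ec(\F)\lesssim\sum_{m\le N}\Phi_m+\Ec(\G_N),$$
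where $\G_N\subset\Lc(L)$ satisfies $\mu|g|\lesssim\varepsilon_N$ and $\|g\|_\infty\lesssim L(D/N)^{1/q}$. If $|\F|\le e^N$, the last term can be omitted.
\end{lemma}
\begin{proof}
Intersect the $L^1$ partition at level $m$ with the partition \eqref{eq:entropy}. Choose a representative in each of the resulting sets, of which there are at most $e^{2m}$, and let $\pi_mf$ be the representative of $f$. With $\pi_{1/2}f:=0$,
$$f=\sum_{m\le N}(\pi_mf-\pi_{m/2}f)+(f-\pi_Nf).$$
The differences at level $m$ form a class of at most $e^{3m}$ functions, to which the second part of Lemma \ref{lem:links} applies. Take $\G_N=\{f-\pi_Nf:f\in\F\}$. If $|\F|\le e^N$, take $\pi_Nf=f$.
\end{proof}

In dimension two we need a sharper bound on the remainder.

\begin{lemma}\label{lem:fourier}
Let $q=2$, and let $\G\subset\Lc(L)$ satisfy $\|g\|_\infty\le LH$. Then
$$\Ec(\G)\lesssim U\sqrt{\log\big(e+H\sqrt{np/D}\big)}.$$
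\end{lemma}
\begin{proof}
Extend $g_{|S}$ to an $L$-Lipschitz function on $\R^2$ and truncate it at $\pm L\min\{H,(1-\dist(z,S))_+\}$. The resulting function $\tilde g$ is $L$-Lipschitz, equals $g$ on $S$, and vanishes outside a set of area $9D$. Thus $\int(H^{-2}\tilde g^2+|\nabla\tilde g|^2)\le18DL^2$.

Let $\zeta$ be the restriction of $\mu_n-\mu$ to $S$. Then $\E|\zeta|(S)\le2p$, and its Fourier transform satisfies $\E|\hat\zeta(\xi)|^2\le p/n$. Let $h:=\sqrt{D/(np)}$ and let $\phi_h$ be the density of $\mathcal N(0,h^2I_2)$. As $\|\tilde g-\tilde g*\phi_h\|_\infty\le2Lh$, the Plancherel and Cauchy--Schwarz inequalities give
$$|\zeta\tilde g|\lesssim Lh\,|\zeta|(S)+L\sqrt D\Big(\int\frac{e^{-h^2|\xi|^2}|\hat\zeta(\xi)|^2}{H^{-2}+|\xi|^2}\,d\xi\Big)^{1/2}.$$
We take expectations, using $pLh=L\sqrt{Dp/n}=U$ and
\[\int_{\R^2}\frac{e^{-h^2|\xi|^2}}{H^{-2}+|\xi|^2}\,d\xi=\pi\int_0^\infty\frac{e^{-s}\,ds}{(h/H)^2+s}\lesssim\log(e+H/h).\qedhere\]
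\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We first confine the minimizers to $\Theta$, following \cite{bras}. Define
$$\Omega_n:=\{\mu_n(\mathcal Q)\ge\kappa/2,\ V_n(0)\le V(0)+1\},\qquad\Delta_n:=\sup_{x\in\Theta}(V(x)-V_n(x))_+.$$

\begin{lemma}\label{lem:local}
For every $s\ge2$, we have $\sup_{x\in\Theta}\E[v(x,Z)^s]\le C_s$ and $\Prob(\Omega_n^c)\le C_sn^{-s/2}$. The set $\argmin V$ is nonempty and contained in $\Theta$. On $\Omega_n$, the same holds for $\argmin V_n$. Moreover,
$$\E|V_n^\star-V^\star|\le\E\Delta_n+Cn^{-1/2}.$$
\end{lemma}
\begin{proof}
For $x\in\Theta$ and $z\in S_k$, (iii) gives $v(x,z)\le A+\sum_{j\le k}Ae^{bj}\le Ce^{bk}$. Hence
$$\E[v(x,Z)^s]\le\sum_{k\ge1}(Ce^{bk})^{s-1}Ae^{-c(k-1)^2}\le C_s.$$
The Markov and Marcinkiewicz--Zygmund inequalities then bound $\Prob(\Omega_n^c)$. By uniform integrability, $V$ is continuous on $\Theta$. For $x\notin\Theta$, (ii) gives $V(x)>V(0)$, and also $V_n(x)>V(0)+1\ge V_n(0)$ on $\Omega_n$. This proves the claims about minimizers.

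Let $x^\star\in\argmin V$. We always have $V_n^\star-V^\star\le|V_n(x^\star)-V^\star|$, whose expectation is at most $Cn^{-1/2}$. In the other direction, $V^\star-V_n^\star\le\Delta_n+A\one_{\Omega_n^c}$.
\end{proof}

It remains to show that $\E\Delta_n\lesssim\rho_n$. Since $\Delta_n\le A$, we may assume that $n$ is large. Let $\F_k:=\{v(x,\cdot)\one_{S_k}:x\in\Theta\}$. As $v\ge0$, we can discard the sample points with $|Z_i|\ge K$, so that for every integer $K\ge1$,
\begin{equation}\label{eq:shells}
\E\Delta_n\le\sum_{k\le K}\Ec(\F_k)+Ae^{-cK^2}.
\end{equation}
This one-sided bound is the reason why no envelope is needed. Write $R=R_n$ and take $K=\lceil R\rceil$. The last term is then at most $An^{-\theta}\lesssim\rho_n$.

On $S=S_k$ we apply the previous subsection with
$$L_k=Ce^{bk},\qquad D_k=Ck^{q-1},\qquad p_k=Ak^{-r},$$
and we write $u_{m,k}$ and $U_k$ for the corresponding quantities. Each of the following sequences in $m$ is admissible for $\F_k$:
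$$\tau_k:=e^{-c(k-1)^2},\qquad p_kL_k(D_k/m)^{1/q},\qquad m^{-\gamma}.$$
For the first this follows from (iii), and for the second from \eqref{eq:entropy}. For the third, split $\Theta$ into at most $e^m$ sets of diameter $\lesssim e^{-m/d}$ and use (iv). By taking the best of the three partitions for each $m$, we see that weighted geometric means of these sequences are admissible too. Finally, put
$$\bar U:=n^{-1/q}e^{bR}R^{(1-r)(q-1)/q},\qquad\text{so that}\qquad U_k\lesssim\bar Ue^{-b(K-k)/2}\quad(k\le K).$$
We now apply Lemma \ref{lem:chain} in each case.

\medskip
$\bullet$ \emph{Case (I), $q=1$.} Take $\varepsilon_m=(\tau_kL_k/m)^{1/2}$, $N\asymp n$ and \eqref{eq:link1}. Here $u_{m,k}\asymp L_k/n$, and the functions in $\G_N$ are bounded by $CL_k/n$. Hence
$$\Ec(\F_k)\lesssim\tau_k^{1/4}L_k^{3/4}n^{-1/2}+L_kn^{-1}\log n.$$
The series $\sum_k\tau_k^{1/4}L_k^{3/4}$ converges, and $\sum_{k\le K}L_k=n^{o(1)}$. So $\E\Delta_n\lesssim n^{-1/2}$.

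\medskip
$\bullet$ \emph{Case (I), $q\ge2$.} Choose $\alpha$ with $(q-1)/2<\alpha<\min(\gamma,q-1)$ and let $\eta:=1-\alpha/\gamma>0$. Take $\varepsilon_m=\tau_k^\eta m^{-\alpha}$, $N\asymp n$, \eqref{eq:link2} and \eqref{eq:rest}. We obtain
$$\Ec(\F_k)\lesssim\tau_k^{\eta/(q+1)}L_kD_k\Big[\sum_{m\le N}\Big(\frac{m^{1-1/q-\alpha}}n\Big)^{1/2}+\sum_{m\le N}\Big(\frac{m^{q-1-\alpha}}{n^q}\Big)^{1/(q+1)}+n^{-\alpha}+n^{-\frac{1+\alpha}{q+1}}\Big].$$
The first sum is $O(n^{-1/2})$ because $\alpha>1-1/q$. The second is $O(n^{-(1+\alpha)/(q+1)})$ because $\alpha<q-1$. Both $\alpha$ and $(1+\alpha)/(q+1)$ exceed $1/2$, and the prefactor is summable in $k$. So $\E\Delta_n\lesssim n^{-1/2}$.

\medskip
$\bullet$ \emph{Case (II).} Take $\varepsilon_m=p_kL_k(D_k/m)^{1/q}$, $N\asymp np_k$ and \eqref{eq:link1}. Since $q\ge3$, both terms of $\Phi_m$ increase geometrically, and they are of order $U_k$ at $m=N$. Also $\Ec(\G_N)\le2p_k\sup_{\G_N}\|g\|_\infty\lesssim U_k$. Thus $\sum_{k\le K}\Ec(\F_k)\lesssim\bar U=\rho_n$.

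\medskip
$\bullet$ \emph{Case (III).} Take the constant sequence $\varepsilon=\tau_k+U_k$ and $N\asymp np_k(U_k/\varepsilon)^2$. Such a power of $2$ exists, because
$$np_k(U_k/\varepsilon)^2\asymp\min\{np_k,\ D_k(p_kL_k/\tau_k)^2\}\gtrsim1.$$
Since $u_{m,k}=U_k\sqrt{m/(np_k)}$, we have $u_{N,k}\asymp U_k^2/\varepsilon\le U_k$, and \eqref{eq:link1} gives $\sum_{m\le N}\Phi_m\lesssim U_k$. Lemma \ref{lem:fourier} with $H\asymp\sqrt{D_k/N}$ gives $\Ec(\G_N)\lesssim U_k\sqrt{\log(e+\tau_k/U_k)}$. Now $U_k\gtrsim n^{-1/2}\ge e^{-cK^2}$, so $\tau_k/U_k\lesssim e^{2cK(K-k+1)}$. Therefore
$$\sum_{k\le K}\Ec(\F_k)\lesssim\bar U\sqrt K\sum_{i\ge0}e^{-bi/2}\sqrt{i+1}\lesssim\bar U\sqrt R=\rho_n.$$

\medskip
$\bullet$ \emph{Case (IV).} The definition of $\rho_n$ can be written as
\begin{equation}\label{eq:rhoIV}
\rho_n^{q+1}=\bar U^q\,(nR^{\iota-r})^{-\gamma}.
\end{equation}
On every shell, take $\varepsilon_m=m^{-\gamma}$, $N\asymp nR^{\iota-r}$ and \eqref{eq:link2}. The conditions on $\gamma$ imply
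$$\theta\le\gamma,\qquad\theta\le\tfrac12,\qquad\theta\le\tfrac12(\gamma+1/q).$$
By \eqref{eq:rest}, the remainders contribute at most a constant times $KN^{-\gamma}+(N^{-\gamma}\bar U^q)^{1/(q+1)}\lesssim\rho_n$. The square root terms contribute
$$\sum_{k\le K}\sum_{m\le N}\sqrt{\varepsilon_mu_{m,k}}\lesssim R^Ce^{bR/2}\big(n^{-1/2}+n^{-(\gamma+1/q)/2}\big)\lesssim\rho_n,$$
since $\beta=q/(q+1)>1/2$.

For the other terms, write $k=K-i$, $m=2^{-j}N$ and $\ell_{m,k}:=\log(e+u_{m,k}/\varepsilon_m)\ge1$. For large $n$,
$$\ell_{m,k}\ge bR+(\gamma-1/q)\log n-C\log R-C(1+i+j)\ge R^\iota/C-C(i+j).$$
Hence $1/\ell_{m,k}\lesssim(1+i+j)R^{-\iota}$. Moreover,
$$\varepsilon_mu_{m,k}^q\lesssim N^{-\gamma}\bar U^qR^{\iota(q-1)}\,2^{-j(q-1-\gamma)}e^{-qbi}.$$
Using \eqref{eq:rhoIV} and $\gamma<q-1$, we conclude that
$$\sum_{k\le K}\sum_{m\le N}\Big(\frac{\varepsilon_mu_{m,k}^q}{\ell_{m,k}^{q-1}}\Big)^{\frac1{q+1}}\lesssim\rho_n\sum_{i,j\ge0}(1+i+j)\big(2^{-j(q-1-\gamma)}e^{-qbi}\big)^{\frac1{q+1}}\lesssim\rho_n.$$

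In all cases $\E\Delta_n\lesssim\rho_n$ and $n^{-1/2}\lesssim\rho_n$, so (a) follows from Lemma \ref{lem:local}.\qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $x^\star\in\argmin V$ and $d_n:=\dist(X_n^\star,\argmin V)$. On $\Omega_n$ we have $X_n^\star\in\Theta$ and $V_n(X_n^\star)\le V_n(x^\star)$, so
$$\lambda d_n^2\le V(X_n^\star)-V^\star\le\Delta_n+|V_n(x^\star)-V^\star|.$$
Thus $\E[d_n^2\one_{\Omega_n}]\le C'\rho_n$. Together with $\Prob(\Omega_n^c)\lesssim1/n$, this proves the first claim. For the second, $d_n\le|X_n^\star|+M$, and H\"older's inequality gives
$$\E[d_n^2\one_{\Omega_n^c}]\le\big(\E d_n^{2+\delta}\big)^{2/(2+\delta)}\,\Prob(\Omega_n^c)^{\delta/(2+\delta)}.$$
This is at most $C'/n$, by Lemma \ref{lem:local} with $s$ large.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

In case (I), take the loss \eqref{eq:bernoulli} on $\R^d\times\R^q$ and
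\begin{equation}\label{eq:twopoint}
\mu=\kappa\delta_0+(1-\kappa)\delta_{z_0},\qquad|z_0|=1,\quad\kappa\in[1/2,3/4].
\end{equation}
This pair belongs to $\Pc$, with $\mathcal Q=\{0\}$. We have $V^\star=\kappa$ and $V_n^\star=\mu_n(\{0\})$, so the error is of order $n^{-1/2}$.

In the rest of this section we are in cases (II)--(IV), where $n^{-1/2}=o(\rho_n)$. We construct a finite class of functions on a distant shell, and then a loss that runs through this class.

\subsection{A finite class on one shell}

We use the lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{akt}: if $\Lambda$ is the uniform law on $[0,1]^2$ and $\Lambda_l$ is its empirical measure with $l\ge2$ samples, then
\begin{equation}\label{eq:akt}
\E\sup_{[g]_\Lip\le1}(\Lambda g-\Lambda_lg)\gtrsim\sqrt{(\log l)/l}.
\end{equation}

Fix an integer $k_0\ge(b+2)/c$. For large $n$, put
$$R=R_n,\qquad k=\lfloor R\rfloor-k_0,\qquad L=e^{bk},\qquad D=k^{q-1},\qquad p=k^{-r}/2.$$
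Then $LD^{1/q}p^{1-1/q}n^{-1/q}\asymp\bar U$. Since $c(R^2-k^2)\ge(b+2)R$, we also have
\begin{equation}\label{eq:room}
\rho_ne^R\lesssim e^{-ck^2}.
\end{equation}

\begin{lemma}\label{lem:block}
For large $n$, there are a measure $\mu'$ of mass $p$ on $S_k$ and a finite class $\F$ of nonnegative functions on $\R^q$, vanishing outside $S_k$, such that:
\begin{enumerate}[label=(\arabic*)]
\item $[f]_\Lip\lesssim L$ and $p\|f\|_\infty\lesssim\rho_ne^R$ for all $f\in\F$;
\item the $L^1(\mu')$-diameter of $\F$ is $\lesssim(\log n+\log|\F|)^{-\gamma}$;
\item if $\mu$ coincides with $\mu'$ on $S_k$, then $\Gamma:=\max_{f\in\F}(\mu f-\mu_nf)$ satisfies $\E\Gamma\gtrsim\rho_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The shell $S_k$ contains $\gtrsim D$ disjoint cubes of a fixed side depending on $q$. By subdivision, for every integer $J\ge D$ it contains $J$ disjoint open cubes of side $3H$, with $H\asymp(D/J)^{1/q}$.

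\medskip
$\bullet$ \emph{Cases (II) and (IV).} Let $Y:=4(\bar U/\rho_n)^q$. In case (II), $Y=4$. In case (IV), $\bar U/\rho_n=n^{\theta-1/q}e^{bR/(q+1)}R^{O(1)}$, so $Y\to\infty$ and $\log Y\lesssim R^\iota$. Take $J=\lceil npY\rceil$. Then $pLH\asymp\bar UY^{-1/q}\asymp\rho_n$.

Let $\mu'$ give mass $p/J$ to each of the centers $z_1,\ldots,z_J$ of the cubes, and let $\F$ consist of the functions
$$f_T(z):=L\sum_{i\notin T}(H-|z-z_i|)_+,\qquad T\subset\{1,\ldots,J\},\quad|T|\le2np.$$
The summands have disjoint supports, which gives (1). By Markov's inequality, with probability at least $1/2$ the set $T$ of centers hit by the sample has at most $2np\le J/2$ elements. In that event $\mu_nf_T=0$ and $\mu f_T\ge pLH/2$. Moreover, we always have $\Gamma\ge-|\mu f_\emptyset-\mu_nf_\emptyset|$, and the expectation of this absolute value is at most $LH\sqrt{p/n}=o(pLH)$. This proves (3).

The diameter of $\F$ is at most $4np\cdot pLH/J\lesssim\rho_n/Y$, and
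$$\log|\F|\le2np\log\frac{eJ}{2np}\lesssim np\log Y.$$
In case (II), (2) follows because $\rho_n=n^{-1/q+o(1)}$ and $\gamma<1/q$. In case (IV), we have $\log n+\log|\F|\lesssim nR^{\iota-r}$, while $\rho_n/Y\asymp(nR^{\iota-r})^{-\gamma}$ by \eqref{eq:rhoIV}. So (2) holds again.

\medskip
$\bullet$ \emph{Case (III).} Take $J=\lceil npe^{-R}\rceil$ and let $N:=np/J\sim e^R$. Then $pLH\asymp\bar U\sqrt N$. Let $\mu'$ spread mass $p/J$ uniformly on the central square $z_i+[0,H]^2$ of each of the $J$ squares.

In the set of $1$-Lipschitz functions $[0,1]^2\to[0,2]$, choose a $(1/N)$-net $\mathcal N$ for the supremum norm, with $0\in\mathcal N$ and $\log|\mathcal N|\lesssim N^2$. Extend each $g\in\mathcal N$ to $\R^2$ as $g(\Pi z)(1-|z-\Pi z|)_+$, where $\Pi$ is the projection onto $[0,1]^2$. The extension is $3$-Lipschitz and vanishes outside $(-1,2)^2$. Let
$$\F:=\Big\{z\mapsto LH\sum_{i\le J}g_i\big((z-z_i)/H\big):\ g_1,\ldots,g_J\in\mathcal N\Big\}.$$
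Then (1) holds. The diameter is at most $2pLH=n^{-1/2+o(1)}$ and $\log|\F|\lesssim JN^2=n^{1+o(1)}$. As $\gamma<1/2$, this gives (2).

The maximum defining $\Gamma$ splits as $\sum_i\Gamma_i$, with one term $\Gamma_i\ge0$ for each square. The number $N_i$ of samples in the $i$-th central square is binomial with mean $N$, and $\Prob(N/2\le N_i\le N)\to1/2$ by the central limit theorem. Given $N_i$, the rescaled samples in this square are independent with law $\Lambda$. If $N/2\le N_i\le N$, then $N_i/n\le p/J$, and since the functions in $\mathcal N$ are nonnegative,
$$\Gamma_i\ge\frac{pLH}J\max_{g\in\mathcal N}(\Lambda g-\Lambda_{N_i}g)\ge\frac{pLH}J\Big(\sup_{[g]_\Lip\le1}(\Lambda g-\Lambda_{N_i}g)-\frac2N\Big).$$
By \eqref{eq:akt}, $\E\Gamma\gtrsim pLH\sqrt{(\log N)/N}\asymp\bar U\sqrt R=\rho_n$.
\end{proof}

\subsection{Construction of the loss}

\begin{lemma}\label{lem:path}
Let $s\mapsto F_s$ be a polygonal path in $L^1(\mu)$ that runs through each segment at constant speed in time $\omega$. If its diameter $\varepsilon$ satisfies $\varepsilon\lesssim\log^{-\gamma}(e+1/\omega)$, then
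$$\mu|F_s-F_t|\lesssim\log^{-\gamma}(e+1/|s-t|).$$
\end{lemma}
\begin{proof}
With $y=|s-t|$, we have $\mu|F_s-F_t|\le\varepsilon\min(1,y/\omega)$. This suffices if $y\ge\omega$. If $y<\omega$, use $\log(e+1/y)\le\log(e+1/\omega)\,(1+\log(\omega/y))$ and $(1+\log(\omega/y))^\gamma\lesssim\omega/y$.
\end{proof}

Take a finite or infinite sequence $(n_j)$ with $n_1$ large and $n_{j+1}\ge n_j^4$. If $r=0$, take a single term. We construct a pair in $\Pc$ for which the probability bound of Theorem \ref{thm:lower} holds at every $n_j$, with constants independent of the sequence. Both claims follow: the first from sequences with one term, the second from an infinite sequence.

Let $k_j$, $p_j$, $\mu'_j$, $\F^{j}$ and $\Gamma^j$ be the objects of Lemma \ref{lem:block} for $n=n_j$. We have $k_{j+1}\ge2k_j$, so $\sum_jp_j\le1/2$ for large $n_1$. The probability measure
$$\mu:=\kappa\delta_0+\sum_j\mu'_j,\qquad\kappa:=1-\sum_jp_j\ge1/2,$$
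satisfies (i). Fix a constant $a>0$ with $\E\Gamma^j\ge4a\rho_{n_j}$ for all $j$, and let $s_j:=(a\rho_{n_j}/8)^{1/2}$. The intervals $[s_j,2s_j]$ are disjoint and lie in $(0,1)$.

We define a path $(F_s)_{s\ge0}$, equal to $0$ outside these intervals. On the first third of $[s_j,2s_j]$, it moves linearly from $0$ to some $f^j\in\F^j$. On the second third, it makes a closed polygonal tour of $\F^j$ in $|\F^j|$ steps of equal duration. On the last third, it returns linearly to $0$. Let
$$v(x,z):=F_{|x|}(z)+\kappa^{-1}\big(1+|x|^2-\mu F_{|x|}\big)(1-|z|)_+,\qquad\text{so that}\qquad V(x)=1+|x|^2.$$

We check that $(\mu,v)\in\Pc$. By Lemma \ref{lem:block}(1),
\begin{equation}\label{eq:mean}
\mu F_s\lesssim\rho_{n_j}e^{R_{n_j}}=n_j^{-\theta+o(1)}\qquad\text{for }s\in[s_j,2s_j].
\end{equation}
In particular $v\ge0$. The function $v$ is continuous, also at $x=0$, because $\mu F_s\to0$ as $s\to0$ and $F_s$ vanishes on any given compact set for small $s$. Assumption (ii) holds with $\mathcal Q=\{0\}$. For $s\in[s_j,2s_j]$, the function $F_s$ vanishes outside $S_{k_j}$, has Lipschitz constant $\lesssim e^{bk_j}$, and has mean $\lesssim e^{-ck_j^2}$ by \eqref{eq:room}. This gives (iii).

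Lemma \ref{lem:path} applies on the outer thirds by \eqref{eq:mean}, and on the middle third by Lemma \ref{lem:block}(2). Since the path vanishes at the endpoints of each interval, any increment $F_s-F_t$ is a sum of at most six increments within such thirds, over times at most $|s-t|$. Finally, $\E|v(x,Z)-v(y,Z)|\le2\mu|F_{|x|}-F_{|y|}|+2M|x-y|$ on $\Theta$. This gives (iv).

Now let $n=n_j$ and $W:=\mu_n(\{0\})/\kappa$. By the Efron--Stein inequality, $\operatorname{Var}\Gamma^j\le\max_{f\in\F^j}\|f\|_\infty^2/n=o(\rho_n^2)$. Also $\E|W-1|\le n^{-1/2}=o(\rho_n)$. So, with probability at least $1/2$,
$$\Gamma^j\ge3a\rho_n\qquad\text{and}\qquad|W-1|\le a\rho_n/4.$$
On this event, for all $|x|\le1$,
$$\big|V_n(x)-\big(1+|x|^2-(\mu-\mu_n)F_{|x|}\big)\big|\le2|W-1|\le a\rho_n/2.$$
Choose $x$ with $|x|\in[s_j,2s_j]$ such that $F_{|x|}$ attains $\Gamma^j$. Since $4s_j^2=a\rho_n/2$, we get $V_n^\star\le1-2a\rho_n=V^\star-2a\rho_n$. On the other hand, for $|x|<s_j$, \eqref{eq:mean} and $n_{j+1}\ge n^4$ give $\mu F_{|x|}\le a\rho_n/2$, whence $V_n(x)\ge1-a\rho_n$. A minimizer of $V_n$ always exists in the unit ball, because $V_n\ge V_n(0)$ outside it. Therefore $|X_n^\star|^2\ge s_j^2=a\rho_n/8$ on the same event.\qed

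\section{Proof of Theorem \ref{thm:minimax}}\label{sec:minimax}

The difference $\frac\gamma{1+\gamma-1/q}-\frac{1+\gamma}{q+1}$ has the sign of $(\gamma-1/q)(q-1-\gamma)$ when $q\ge2$, and $\theta'=1/2$ as soon as $\bar\gamma\ge1-1/q$. This gives the stated comparison of $\theta$ and $\theta'$.

\subsection{Upper bound}

If $\theta'=\theta$, we use Theorem \ref{thm:main}. Otherwise $q\ge3$, and we may assume $1/q<\gamma\le1-1/q$, since lowering $\gamma$ to $1-1/q$ enlarges $\Pc$ and leaves $\theta'$ unchanged. Take a power of two $N\asymp n^{1/(1+\gamma-1/q)}$, so that
$$N^{1-1/q}/n\asymp N^{-\gamma}\asymp n^{-\theta'}.$$
Let $\Theta_N\subset\Theta$ be a $Ce^{-N/d}$-net with at most $e^N$ points, and let $T_n:=\min_{\Theta_N}V_n$. By (iv), $0\le\min_{\Theta_N}V-V^\star\lesssim N^{-\gamma}$. As in Lemma \ref{lem:local},
$$\E|T_n-\min_{\Theta_N}V|\le\E\max_{\Theta_N}(V-V_n)_++Cn^{-1/2}.$$
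Apply \eqref{eq:shells} to $\Theta_N$ with $K=\lceil\sqrt{(\log n)/c}\rceil$, and then Lemma \ref{lem:chain} without remainder, with $\varepsilon_m=m^{-\gamma}$ and \eqref{eq:link1}. The last expectation is at most
$$\frac An+n^{o(1)}\sum_{m\le N}\Big(\sqrt{\frac{m^{1-1/q-\gamma}}n}+\frac{m^{1-1/q}}n\Big)\le n^{-\theta'+o(1)}.$$

\subsection{Lower bound}

For the pairs given by \eqref{eq:bernoulli} and \eqref{eq:twopoint}, estimating $V^\star$ amounts to estimating a Bernoulli parameter, which has minimax risk of order $n^{-1/2}$. So assume $\theta'<1/2$.

Let $m:=\lfloor n^{1/(1+\bar\gamma-1/q)}\rfloor\le n$ and $a:=1/40$. In $\{2\le|z|\le3\}$, choose $2m$ points $z_{i,\pm}$ at mutual distance at least $2h$, where $h\asymp m^{-1/q}$ and $h\le1$. Note that $hm/n\asymp m^{-\bar\gamma}\asymp n^{-\theta'}$. For $\sigma\in\{-,+\}^m$, let
$$\mu_\sigma:=\Big(1-\frac{am}n\Big)\delta_0+\frac an\sum_{i\le m}\delta_{z_{i,\sigma_i}},\qquad f_\sigma(z):=\sum_{i\le m}(h-|z-z_{i,-\sigma_i}|)_+.$$
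Then $\mu_\sigma f_{\sigma'}=(ah/n)\,d_H(\sigma,\sigma')$, where $d_H$ is the Hamming distance.

Draw two lists $\mathcal C_0$ and $\mathcal C_1$, each of $\lceil e^{m/20}\rceil$ independent uniform sign vectors. By Hoeffding's inequality, two such vectors satisfy $d_H<m/4$ with probability at most $e^{-m/8}$. So, with probability tending to $1$, the lists are at distance at least $m/4$ from each other.

Let $P_\sigma:=\mu_\sigma^{\otimes n}$. Let $\bar P$ be the average of $P_\sigma$ over all $\sigma$, and $P_0$, $P_1$ the averages over the two lists. On the support of $P_\sigma$, the density $dP_\sigma/d\bar P$ equals $2^l$, where $l$ is the number of distinct nonzero sample points. Hence
$$\int\Big(\frac{dP_\sigma}{d\bar P}\Big)^2d\bar P=\int2^l\,dP_\sigma\le\Big(1+\frac{am}n\Big)^n\le e^{m/40}.$$
By independence within each list, the expected $\chi^2$ divergence of $P_0$ or $P_1$ from $\bar P$ is at most $e^{-m/20}e^{m/40}\to0$. For large $n$, we can therefore fix two lists at distance at least $m/4$ such that $P_0$ and $P_1$ are within $1/2$ in total variation.

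Let $(F_s)_{s\in[0,1]}$ be a polygonal path through $(f_\sigma)_{\sigma\in\mathcal C_0}$ with steps of equal duration, and put $F_s=F_1$ for $s>1$. Define
$$v(x,z):=F_{|x|}(z)+\big(1+(|x|-1)_+^2\big)(1-|z|)_+.$$
Every pair $(\mu_\sigma,v)$ satisfies (i)--(iii), with $\mathcal Q=\{0\}$. The path has $L^1(\mu_\sigma)$-diameter at most $ahm/n\lesssim m^{-\gamma}$, so (iv) follows from Lemma \ref{lem:path}. Under $\mu_\sigma$,
$$V^\star=1-\frac{am}n+\frac{ah}n\min_{\sigma'\in\mathcal C_0}d_H(\sigma,\sigma').$$
The last term vanishes for $\sigma\in\mathcal C_0$ and is at least $ahm/(4n)$ for $\sigma\in\mathcal C_1$. Any test between $P_0$ and $P_1$ errs with probability at least $1/4$ under one of them. Hence, for every estimator $T_n$, there is a $\sigma$ for which $|T_n-V^\star|\ge ahm/(8n)$ with probability at least $1/4$. The minimax risk is therefore $\gtrsim n^{-\theta'}$.\qed

\end{document}
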